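\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\nl}[1]{\lVert #1\rVert_{L^2}}

\title{The Price of Parameter-Free Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference (TD) learning is commonly run with a step-size schedule fixed in advance, and its last iterate is used. Li, Schmidt, Babanezhad and Vaswani gave a regularized variant of linear TD(0) that needs neither the smallest feature eigenvalue $\omega$ nor the mixing time $\tau$. On a single trajectory its mean squared error is of order $\ln^4T/T$, with a constant exponential in $\tau$. We introduce two-sided step decay, a schedule that depends only on the horizon $T$ and the discount factor $\gamma$. With it, the last iterate of unmodified TD(0) has error $O(\ell(\kappa)\kappa^2\tau\sigma^2/T)$ plus an exponentially small transient. Here $\kappa=1/((1-\gamma)\omega)$, $\sigma^2$ is the noise variance, and $\ell(\kappa)\asymp\log\kappa\,(\log\log\kappa)^2$. Moreover, on every instance the leading term is within a factor $O(\ell(\kappa))$ of that of the best annealed schedule tuned to the instance. We determine exactly which factors are possible: a nondecreasing overhead $L(\kappa)$ is attained, up to a constant, by some schedule if and only if $\sum_k 1/L(2^k)<\infty$.
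\end{abstract}

\section{Introduction}

TD learning \citep{sutton} is the basic method for evaluating a policy from sampled transitions. With linear features it converges under mild conditions \citep{tvr}. Its finite-time guarantees, however, usually involve step-sizes set from unknown quantities, or changes to the algorithm such as projection, averaging and data dropping. We ask: \emph{how much does the last iterate of plain TD(0) lose when its schedule knows nothing about the problem?}

Consider first i.i.d.\ samples from the stationary distribution. The last-iterate bounds of \citet{dalal} are slower than $1/T$, and the $1/T$ bound of \citet{bhandari} needs $\omega$. Iterate averaging removes the need for $\omega$ \citep{patil,samsonov,kobeissi}. \citet{li} return to the last iterate and obtain the rate $\ln^2T/T$ with exponentially decaying step-sizes. They ask whether the logarithms can be removed.

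\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\resizebox{\textwidth}{!}{%
\begin{tabular}{llllll}
\toprule
Sampling & Reference & Leading term & Needs & Modification & Iterate\\
\midrule
i.i.d. & \citet{li} & $\ln^2T/(\omega^2T)$ & None & None & Last\\
 & Theorem~\ref{thm:iid} & $\ell(\kappa)/(\omega^2T)$ & None & None & Last\\
\midrule
Markovian & \citet{samsonov} & $\tilde O(\tau/(\omega^2T))$ & $\tau$ & Data drop & Average\\
 & \citet{mitra} & $\tilde O(\tau/(\omega^2T))$ & $\tau,\omega$ & None & Average\\
 & \citet{li} & $\exp\bigl(\frac{m}{\ln(1/\rho)}\bigr)\ln^4T/(\omega^2T)$ & None & Regularization & Last\\
 & Theorem~\ref{thm:main} & $\ell(\kappa)\tau/(\omega^2T)$ & None & None & Last\\
\cmidrule{2-6}
 & \citet{lee}$^\dagger$ & $\tilde O(\tau^2/(\omega T))$ & $\tau$ & None & Average\\
 & Theorem~\ref{thm:main}$^\dagger$ & $\ell(\kappa)\tau/(\omega T)$ & None & None & Last\\
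\bottomrule
\end{tabular}}
\caption{Squared error after $T$ updates, suppressing $\gamma$ and the noise scale. The chain mixes at rate $m\rho^t$. Rows marked $\dagger$ measure the error by $(w-w^*)^\top A(w-w^*)$.}
\label{tab}
\end{table}

\paragraph{Contribution 1.} We define \emph{two-sided step decay}, which halves the step-size in stages and spends the most time on the first and last stages. It replaces $\ln^2T$ by a factor $\ell(\kappa)$ that does not depend on $T$ (Section~\ref{sec:iid}).

\medskip
On a single Markovian trajectory, \citet{bhandari} use projections, and the step-sizes of \citet{srikant} and \citet{mitra} depend on $\omega$ and $\tau$. \citet{lee} prove high-probability bounds for the averaged iterate without $\omega$. Their fast rate is quadratic in $\tau$ and their step-size uses $\tau$; a variant that does not use $\tau$ pays a doubly exponential constant. The work closest to ours is \citet{li}. Suppose the chain is within total variation $m\rho^t$ of stationarity at time $t$. For regularized TD(0), their main theorem gives
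\begin{equation}\label{eq:old}
\E\nm{w_{T+1}-w^*}^2=O\Bigl(\exp\Bigl(-\frac{\omega\sqrt T}{\ln^3T}\Bigr)+\frac{\ln^4T}{\omega^2T}\exp\Bigl(\frac{m}{\ln(1/\rho)}\Bigr)\Bigr),
\end{equation}
provided, among other conditions, that $\ln T\ge1/\ln(1/\rho)$. They conjecture that the exponential factor comes from the analysis.

\paragraph{Contribution 2.} We improve \eqref{eq:old} for unregularized TD(0) and every $T\ge2$ (Theorem~\ref{thm:main}). The leading term is linear in $\tau$ and has no $\ln T$ factor, and the transient decays exponentially in $T$. The leading term also adapts to the instance: it is $O(\ell(\kappa)R/T)$, where $R$ is an explicit function of the mean TD matrix and the noise covariance.

\paragraph{Contribution 3.} We show that $R/T$ is the asymptotic error of the best annealed schedule tuned with full knowledge of the instance (Theorem~\ref{thm:oracle}). We then characterize all overheads that a single schedule can achieve relative to this benchmark (Theorem~\ref{thm:price}). For example, $\log\kappa\,(\log\log\kappa)^{1+\epsilon}$ is possible and $\log\kappa\,\log\log\kappa$ is not.

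\medskip
Table~\ref{tab} lists the rates. Section~\ref{sec:setup} sets up the problem and the schedule. Sections~\ref{sec:iid} and~\ref{sec:markov} treat the two sampling regimes, and Section~\ref{sec:price} gives the lower bounds. Proofs omitted from the text are in the appendices.

\section{Problem Formulation}\label{sec:setup}

\paragraph{Markov reward process.} A fixed policy induces a transition matrix $P$ on a finite state space, with rewards $r(s)\in[0,1]$ and discount factor $\gamma\in[0,1)$.

\begin{assumption}\label{a:chain}
$P$ is irreducible and aperiodic. Its stationary distribution is denoted by $\mu$.
\end{assumption}

We write $\E_\mu$ for expectation over a stationary transition, $s\sim\mu$ and $s'\sim P(s,\cdot)$. Under \emph{i.i.d.\ sampling}, the pairs $(s_t,s_t')$ are independent stationary transitions. Under \emph{Markovian sampling}, $s_1$ has an arbitrary law and $s_t'=s_{t+1}\sim P(s_t,\cdot)$. The mixing time $\tau$ is the least integer $k\ge1$ with $\max_{s,s'}d_{\rm TV}(P^k(s,\cdot),P^k(s',\cdot))\le1/4$. In the notation of \eqref{eq:old}, with $m\geq1$, we have $\tau\le1+\ln(8m)/\ln(1/\rho)$.

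\paragraph{Linear value function approximation.} From a deterministic $w_1$, TD(0) performs
\[
w_{t+1}=w_t+\eta_tg_t(w_t),\qquad g_t(w)=\bigl(r(s_t)+\gamma\phi(s_t')^\top w-\phi(s_t)^\top w\bigr)\phi(s_t).
\]

\begin{assumption}\label{a:feat}
$\nm{\phi(s)}\le1$ for all $s$, and $\Sigma=\E_\mu[\phi(s)\phi(s)^\top]$ has smallest eigenvalue $\omega>0$.
\end{assumption}

Both assumptions hold throughout. Define
\[
A=\E_\mu\bigl[\phi(s)(\phi(s)-\gamma\phi(s'))^\top\bigr],\qquad w^*=A^{-1}\E_\mu[r(s)\phi(s)],\qquad \kappa=\frac1{(1-\gamma)\omega},
\]
and write $x_t=w_t-w^*$. The following standard facts are recalled in Appendix~\ref{app:ineq}. We have $\nm A\le2$, and for all $x$ and $u\ge0$,
\begin{gather}
x^\top Ax\ge\nm x^2/\kappa,\qquad \nm{Ax}^2\le\E_\mu\bigl((\phi(s)-\gamma\phi(s'))^\top x\bigr)^2\le2x^\top Ax,\label{eq:A}\\
e^{-2u}\nm x\le\nm{e^{-uA}x}\le e^{-u/\kappa}\nm x.\label{eq:flow}
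\end{gather}

\paragraph{Noise.} Write $\xi_t=g_t(w^*)=\delta_t\phi(s_t)$, where $\delta_t$ is the TD error at $w^*$. Let $\sigma^2=\E_\mu\nm{\xi_t}^2$. Let $\Delta\le1+2\nm{w^*}$ be the largest possible value of $|\delta_t|$, so that $\sigma\le\Delta$. Along a stationary trajectory let $\Gamma=\lim_n n^{-1}\operatorname{Cov}(\xi_1+\dots+\xi_n)$. Using the Frobenius norm, set
\[
F(u)=\nm{e^{-uA}\Gamma^{1/2}}_F,\qquad R=\Bigl(\int_0^\infty F(u)\,du\Bigr)^2 .
\]
By \eqref{eq:flow}, $F$ is nonincreasing and $R\le\kappa^2\tr\Gamma$. Appendix~\ref{app:ineq} shows that $\tr\Gamma\le33\tau\sigma^2$.

\paragraph{Two-sided step-size schedule.} Fix weights $p_1\ge p_2\ge\dots>0$ with $\sum_kp_k\le1$ and $k^2p_k$ nondecreasing. For $y\ge1$ put
\[
\ell(y)=1/p_{1+\lfloor\log_2y\rfloor}.
\]
Our default is $p_k=1/(2k\ln^2(k+7))$, for which $\ell(y)\asymp\log y\,(\log\log y)^2$ as $y\to\infty$.

\begin{definition}[Two-sided step decay]
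Let $T\ge2$, $J=\lfloor\log_2T\rfloor$ and $\eta_0=(1-\gamma)/8$. Stage $j=1,\dots,J$ consists of $n_j$ steps of size $\eta_02^{-j}$. For $j\ge2$ take $n_j=\lceil T(p_j+p_{J+1-j})/4\rceil$, and give the remaining steps to stage $1$.
\end{definition}

Since $T/2+J\le T$, the inequality $n_j\ge T(p_j+p_{J+1-j})/4$ also holds for $j=1$. The weights $p_j$, counted from the start, adapt to $\tau$. The weights $p_{J+1-j}$, counted from the end, adapt to $\kappa$.

Equal stage lengths give the step decay of \citet{ge}, which loses a factor $\log T$ on quadratics \citep{pan}. Unequal stages were used by \citet{jain}, and by \citet{pan}, who compute them from a known Hessian spectrum. Dividing a budget among unknown scales is a familiar device from universal restart strategies \citep{luby}.

The letters $C,c$ denote positive numerical constants that may change between occurrences. In statements about two-sided step decay they may also depend on $p_1$.

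\section{Two-sided step decay with i.i.d.\ sampling}\label{sec:iid}

We describe a schedule by the step-size mass that remains. Set $\eta_{T+1}=u_{T+1}=0$ and
\[
u_t=\sum_{i=t}^T\eta_i,\qquad \beta_t=e^{-u_t/(4\kappa)},\qquad \psi(u)=(1+u)\Bigl(1+\frac u\kappa\Bigr),\qquad \Lambda=\max\Bigl\{1,\max_{t\le T}\frac{T\eta_t}{\psi(u_t)}\Bigr\}.
\]
The number $\Lambda$ controls the accumulated noise. Indeed, $\psi(u)e^{-u/(4\kappa)}\le C\kappa e^{-u/(8\kappa)}$, and $\sum_t\eta_tf(u_t)\le\int_0^\infty f$ for every nonincreasing $f\ge0$. Hence, for nonnegative step-sizes,
\begin{equation}\label{eq:S}
\sum_{t=1}^T\eta_t^2\beta_t\le\frac\Lambda T\sum_{t=1}^T\eta_t\psi(u_t)\beta_t\le\frac{C\kappa^2\Lambda}T .
\end{equation}
Under Markovian sampling we will also need the mass of the steps that are small compared with $1/\tau$. Define
\[
U=\sum_{t=1}^T\eta_t\,\mathbf 1\{\eta_t\le1/(320\tau)\},\qquad \bar\tau=\tau+\frac1{1-\gamma}.
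\]

\begin{lemma}\label{lem:sched}
Two-sided step decay satisfies $\Lambda\le C\ell(\kappa)$ and $U\ge cT/(\bar\tau\ell(\tau))-1$. For $T\ge3$, the exponential schedule $\eta_t=\eta_0T^{-t/T}$ satisfies $\Lambda\le\ln T$ and $U\ge cT/(\bar\tau\ln T)-1$.
\end{lemma}

\begin{theorem}\label{thm:iid}
Under i.i.d.\ sampling, TD(0) with two-sided step decay satisfies
\[
\E\nm{x_{T+1}}^2\le\nm{x_1}^2\exp\Bigl(-\frac{c(1-\gamma)T}\kappa\Bigr)+\frac{C\ell(\kappa)\kappa^2\sigma^2}T .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:A}, $\E_\mu\nm{g_t(w^*+x)}^2\le2\sigma^2+4x^\top Ax$. Expanding the square and using $\eta_t\le1/4$ gives $\E\nm{x_{t+1}}^2\le(1-\eta_t/\kappa)\E\nm{x_t}^2+2\eta_t^2\sigma^2$. Therefore
\[
\E\nm{x_{T+1}}^2\le e^{-u_1/\kappa}\nm{x_1}^2+4\sigma^2\sum_t\eta_t^2\beta_t .
\]
The first stage gives $u_1\ge Tp_1\eta_0/8$. Now apply \eqref{eq:S} and Lemma~\ref{lem:sched}.
\end{proof}

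The i.i.d.\ theorem of \citet{li} uses the same $\eta_0$. It has $\ln^2T$ in place of $\ell(\kappa)$, and a further division by $\ln T$ in the exponent.

\section{Handling Markovian sampling}\label{sec:markov}

The schedule may start with steps much larger than $1/\tau$, where mixing arguments are of no use. We get through this phase with a deterministic inequality. After it we prove a contraction, and then compare the iterates with a linear recursion driven by a martingale.

Let $\F_t$ be generated by $s_1,\dots,s_t$, so that $x_t$ is $\F_t$-measurable. Write $\nl X^2=\E\nm X^2$, $\phi_t=\phi(s_t)$, and
\[
a_t=\phi_t^\top x_t,\qquad d_t=(\phi_t-\gamma\phi_{t+1})^\top x_t,\qquad\text{so that}\qquad x_{t+1}=x_t+\eta_t(\xi_t-d_t\phi_t).
\]
With $\hat\eta_t=\eta_t/(1-\gamma\eta_t)$, define the energy
\[
\En_t=\nm{x_t}^2+\gamma\hat\eta_t\bigl(\nm{x_t}^2-a_t^2\bigr).
\]
If $0\le\eta_t\le\eta_0$, then $\eta_t\le\hat\eta_t\le\frac87\eta_t$ and $\nm{x_t}^2\le\En_t\le\frac87\nm{x_t}^2$.

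\begin{lemma}[Energy inequality]\label{lem:energy}
If $0\le\eta_{t+1}\le\eta_t\le\eta_0$, then on every trajectory
\[
\En_{t+1}\le\En_t+\hat\eta_t\bigl(-(1-\gamma)a_t^2-\tfrac12d_t^2+2\xi_t^\top x_t+3\eta_t\nm{\xi_t}^2\bigr).
\]
If $\eta_0\ge\eta_1\ge\dots\ge\eta_T\ge0$, then $\nm{x_t}^2\le\frac87\nm{x_1}^2+T\Delta^2$ for all $t\le T+1$.
\end{lemma}

The terms $a_t^2$ and $\xi_t^\top x_t$ involve a sample that is correlated with the iterate. We control them by a discounted length of the recent path. Fix a time $t_0$, and put $v_{t_0}=x_{t_0}$ and $v_j=x_j-x_{j-1}$ for $j>t_0$. Define
\[
\theta=1-\frac1{4\tau},\qquad Z_t=\sum_{j=t_0}^t\theta^{t-j}\nl{v_j},\qquad \sigma_t^2=\sigma^2+\E\nm{\xi_t}^2 .
\]

\begin{lemma}[Decoupling]\label{lem:dec}
For $t\ge t_0$, we have $|\E\,\xi_t^\top x_t|\le3\sigma_tZ_t$ and $\E a_t^2\ge\frac12\E[x_t^\top\Sigma x_t]-24Z_t^2$.
\end{lemma}

For the next two lemmas, the steps before $t_0$ are arbitrary and
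\begin{equation}\label{eq:small}
\min\{\eta_0,1/(320\tau)\}\ge\eta_{t_0}\ge\dots\ge\eta_T\ge0 .
\end{equation}
We abbreviate
\[
S=\sum_{t=t_0}^T\eta_t^2\beta_t,\qquad W=\beta_{t_0}\bigl(\E\nm{x_{t_0}}^2+\tau^2\eta_{t_0}^2\Delta^2\bigr)+\tau\sigma^2S .
\]

\begin{lemma}[Contraction]\label{lem:contr}
Under \eqref{eq:small}, $\beta_t\E\nm{x_t}^2\le CW$ for $t_0\le t\le T+1$.
\end{lemma}

\begin{lemma}[Linearization]\label{lem:lin}
Assume \eqref{eq:small}. For a matrix $M$ with $\nm M\le2$, let
\[
V_M=\sum_{t=t_0}^T\eta_t^2\nm{Me^{-u_{t+1}A}\Gamma^{1/2}}_F^2 .
\]
Then $\nl{Mx_{T+1}}$ differs from $\bigl(\E\nm{Me^{-u_{t_0}A}x_{t_0}}^2+V_M\bigr)^{1/2}$ by at most $C\cdot\mathrm{err}$, where
\[
\mathrm{err}=\tau\sqrt{SW}+\tau S(\Delta+\sqrt W)+\tau\eta_{t_0}\beta_{t_0}(\sqrt\tau\Delta+\sqrt W).
\]
\end{lemma}

\subsection{Nonincreasing schedules}

These lemmas bound the error of any nonincreasing schedule in terms of $\Lambda$ and $U$.

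\begin{theorem}\label{thm:gen}
Let $\eta_0\ge\eta_1\ge\dots\ge\eta_T\ge0$. Put $\B=(\nm{x_1}^2+T\Delta^2)e^{-U/(4\kappa)}$ and $\varepsilon=\kappa^2\Lambda/T$. Under Markovian sampling,
\begin{align}
\E\nm{x_{T+1}}^2&\le C\bigl(\B+\tau\sigma^2\varepsilon\bigr),\label{eq:g1}\\
\E\nm{x_{T+1}}^2&\le C\bigl(\B+\Lambda R/T+\tau^3\Delta^2\varepsilon^2\bigr),\label{eq:g2}\\
\E[x_{T+1}^\top Ax_{T+1}]&\le C\bigl(\B+\Lambda\kappa\tr\Gamma/T+\tau^3\Delta^2\varepsilon^2\bigr).\label{eq:g3}
\end{align}
\end{theorem}

By Lemma~\ref{lem:sched}, the i.i.d.\ algorithm of \citet{li} already avoids their exponential factor on a trajectory.

\begin{corollary}\label{cor:exp}
For $T\ge3$, unregularized TD(0) with $\eta_t=\eta_0T^{-t/T}$ satisfies
\[
\E\nm{x_{T+1}}^2\le C(\nm{x_1}^2+T\Delta^2)\exp\Bigl(-\frac{cT}{\kappa\bar\tau\ln T}\Bigr)+\frac{C\kappa^2\tau\sigma^2\ln T}T .
\]
\end{corollary}

The remaining $\ln T$ is unavoidable for that schedule whenever $\Gamma\ne0$; see Theorem~\ref{thm:oracle}.

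\subsection{Two-sided step decay}

Substituting Lemma~\ref{lem:sched} into Theorem~\ref{thm:gen} proves our main upper bound.

\begin{theorem}\label{thm:main}
Under Markovian sampling, for every $T\ge2$, TD(0) with two-sided step decay satisfies
\[
\E\nm{w_{T+1}-w^*}^2\le C\B_T+\frac{C\ell(\kappa)}T\min\Bigl\{\kappa^2\tau\sigma^2,\ R+\frac{\ell(\kappa)\kappa^4\tau^3\Delta^2}T\Bigr\},
\]
where
\[
\B_T=\bigl(\nm{w_1-w^*}^2+T\Delta^2\bigr)\exp\Bigl(-\frac{cT}{\kappa\bar\tau\ell(\tau)}\Bigr).
\]
Moreover,
\[
\E[x_{T+1}^\top Ax_{T+1}]\le C\B_T+\frac{C\ell(\kappa)}T\Bigl(\kappa\tau\sigma^2+\frac{\ell(\kappa)\kappa^4\tau^3\Delta^2}T\Bigr).
\]
\end{theorem}

Compared with \eqref{eq:old}, the factor $\exp(m/\ln(1/\rho))$ becomes $\tau$, the factor $\ln^4T$ becomes $\ell(\kappa)$, and $\sqrt T/\ln^3T$ in the exponent becomes $T$. The transient is negligible after $\tilde O(\kappa\bar\tau)$ steps, whereas \eqref{eq:old} requires a horizon exponential in $1/\ln(1/\rho)$.

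The second bound also controls the value error, since $x^\top Ax\ge(1-\gamma)x^\top\Sigma x$. Its leading term is linear in both $\kappa$ and $\tau$. The fast rate of \citet{lee} for this quantity is quadratic in $\tau$ and needs both averaging and knowledge of $\tau$. On the other hand, their bound holds with high probability and comes with a curvature-free $1/\sqrt T$ guarantee. We prove neither.

\paragraph{Relation to earlier techniques.} Deterministic potential arguments for TD go back to \citet{schapire}, and the identity behind Lemma~\ref{lem:energy} is a pathwise form of the gradient splitting of \citet{liu}. Comparison with a lagged iterate is standard \citep{bhandari,srikant,mitra}. Lemma~\ref{lem:dec} uses all lags at once and charges the error to the path length. The path length is then paid for by the term $-\frac12d_t^2$ in the energy inequality, so contraction needs only $\eta_t\tau\le c$, with no factor of $\omega$. Lemma~\ref{lem:lin} uses the classical Poisson equation method \citep{bmp}. Instance-dependent bounds for the \emph{averaged} iterate with tuned step-sizes were proved by \citet{mou}.

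\section{The price of being parameter-free}\label{sec:price}

We first identify what tuning can achieve. A \emph{family of schedules} specifies deterministic real numbers $\eta_1,\dots,\eta_T$ for each $T$. It is \emph{annealed} if there are times $t_T\le T$ such that the steps from $t_T$ on are nonnegative and nonincreasing, $\eta_{t_T}\to0$, and $u_{t_T}\to\infty$. This finite-horizon version of the Robbins--Monro conditions allows any warm-up. It covers nonincreasing Robbins--Monro sequences, exponential, linear and cosine decay, and our schedule.

\begin{theorem}\label{thm:oracle}
Fix an instance, with Markovian sampling. Every annealed family satisfies
\[
\liminf_{T\to\infty}T\,\E\nm{x_{T+1}}^2\ge R .
\]
For every $\epsilon>0$, some annealed family depending on the instance has $\limsup_TT\,\E\nm{x_{T+1}}^2\le R+\epsilon$. The exponential schedule satisfies $\liminf_T(T/\ln T)\,\E\nm{x_{T+1}}^2\ge\int_0^\infty uF(u)^2du$.
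\end{theorem}

The form of $R$ comes from applying Cauchy--Schwarz in the variable $u$. That optimization appears in the study of SGD schedules by \citet{bli}, and is close to the allocation rule of \citet{pan}. The additional work here is to justify it for TD, with a nonsymmetric matrix and multiplicative Markovian noise.

The product $\kappa^2\tau\sigma^2$ cannot be improved, even by tuning an annealed family. Take two states with rewards $0$ and $1$, switching probability $q\le1/2$, and $\phi\equiv\sqrt\omega$. Then $A=1/\kappa$, $\Gamma=\sigma^2(1-q)/q$ and $\tau\le1+\ln4/(2q)$. Hence $R=\kappa^2\Gamma\ge\kappa^2\tau\sigma^2/3$.

It remains to understand $\ell(\kappa)$. In the spirit of the price of adaptivity of \citet{carmon}, fix $\gamma$ and say that a family \emph{has price $L$} if there is a constant $C_0$ such that
\[
\limsup_{T\to\infty}T\,\E\nm{w_{T+1}-w^*}^2\le C_0L(\kappa)R\qquad\text{on every instance with discount factor $\gamma$.}
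\]

\begin{theorem}\label{thm:price}
Let $L:[1,\infty)\to(0,\infty)$ be nondecreasing. A family of schedules with price $L$ exists if and only if
\begin{equation}\label{eq:kraft}
\sum_{k\ge0}\frac1{L(2^k)}<\infty .
\end{equation}
If \eqref{eq:kraft} holds, two-sided step decay with suitable weights has price $L$. Furthermore, a family formed by the initial segments of one infinite sequence has no finite price function.
\end{theorem}

Necessity holds for all real step-sizes, including non-monotone and negative ones, and uses only four-state instances with $\tau=1$ and unit-norm features. Condition \eqref{eq:kraft} resembles Kraft's inequality. Each dyadic value of $\kappa$ needs its own window of at least $cT/L(\kappa)$ steps, and the windows are disjoint. The last assertion shows that knowledge of $T$ is needed. Related obstructions to anytime last-iterate rates for SGD are due to \citet{ge} and \citet{jain}.

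\section{Conclusion}

A schedule depending only on $T$ and $\gamma$ gives the last iterate of plain TD(0) a $1/T$ rate with optimal dependence on the mixing time. On each instance it competes with the best tuned annealed schedule, and the series test \eqref{eq:kraft} describes exactly the overhead that must be paid. Our guarantees are in expectation, and we have not optimized the transient or the $T^{-2}$ term. The lower bounds concern the last iterate under predetermined step-sizes. They do not apply to averaging or to data-dependent step-sizes.

\appendix

\section{Additional inequalities used in the proofs}\label{app:ineq}

\paragraph{The matrix $A$.} For real $a,b$ and $d=a-\gamma b$,
\begin{equation}\label{eq:id}
2ad=a^2+d^2-\gamma^2b^2 .
\end{equation}
Take $a=\phi(s)^\top x$ and $b=\phi(s')^\top x$, so that $\E_\mu a^2=\E_\mu b^2=x^\top\Sigma x$. Cauchy--Schwarz gives $x^\top Ax=\E_\mu[ad]\ge(1-\gamma)x^\top\Sigma x$. Identity \eqref{eq:id} gives $\E_\mu d^2\le2x^\top Ax$, and Jensen's inequality gives $\nm{Ax}^2\le\E_\mu d^2$. This proves \eqref{eq:A} and $\nm A\le2$. Differentiating $\nm{e^{-uA}x}^2$ proves \eqref{eq:flow}.

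\paragraph{Mixing.} The contraction coefficient in total variation is submultiplicative, and $\theta\ge2^{-1/(2\tau)}$. So, for $j\le t$, the law of $(s_t,s_{t+1})$ given $\F_j$ is within total variation distance
\begin{equation}\label{eq:tv}
4^{-\lfloor(t-j)/\tau\rfloor}\le4\theta^{4(t-j)}
\end{equation}
of a stationary transition. In particular, $\sigma_t^2\le2\sigma^2+4\theta^{4(t-1)}\Delta^2$.

For probability vectors $\nu,\nu'$, Cauchy--Schwarz gives
\[
\Bigl(\sum|\nu-\nu'|\,\nm f\Bigr)^2\le2d_{\rm TV}(\nu,\nu')\sum(\nu+\nu')\nm f^2 .
\]
Hence, for any $\F_j$-measurable function $f$ of a transition,
\begin{equation}\label{eq:mix}
\bigl\lVert\E[f(s_t,s_{t+1})\mid\F_j]-\E_\mu f\bigr\rVert\le\sqrt8\,\theta^{2(t-j)}\bigl(\E[\nm{f(s_t,s_{t+1})}^2\mid\F_j]+\E_\mu\nm f^2\bigr)^{1/2}.
\end{equation}
The vector $\xi_1$ is $\F_2$-measurable and $\E_\mu\xi_t=0$. On a stationary trajectory, \eqref{eq:mix} therefore gives $|\E\,\xi_1^\top\xi_{1+k}|\le4\theta^{2(k-1)}\sigma^2$ for $k\ge1$. Summing yields $\tr\Gamma\le(1+32\tau)\sigma^2$.

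\paragraph{A geometric sum.} Under \eqref{eq:small}, $\beta_t\le\beta_{t+1}\le e^{1/(1280\tau)}\beta_t$ for $t\ge t_0$. Also $\theta^4\le e^{-1/\tau}$. Thus
\begin{equation}\label{eq:geo}
\sum_{t=t_0}^T\eta_t^2\theta^{4(t-1)}\beta_t^i\le C\tau\eta_{t_0}^2\beta_{t_0}^i\qquad(i=1,2).
\end{equation}

\section{Proofs for Markovian sampling}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $G_t=\xi_t-d_t\phi_t$ and $b_t=\phi_{t+1}^\top x_t$. By \eqref{eq:id},
\[
\nm{x_{t+1}}^2=\nm{x_t}^2+2\eta_t\xi_t^\top x_t-\eta_t(a_t^2+d_t^2-\gamma^2b_t^2)+\eta_t^2\nm{G_t}^2 .
\]
Consecutive transitions share a state, so $b_t=a_{t+1}-\eta_t\phi_{t+1}^\top G_t$. Convexity of the square, with weights $\gamma$ and $1-\gamma$, gives
\[
\gamma^2b_t^2\le\gamma a_{t+1}^2+\frac{\eta_t^2\nm{G_t}^2}{1-\gamma}\le\gamma a_{t+1}^2+\frac{\eta_t}8\nm{G_t}^2 .
\]
Therefore
\[
\nm{x_{t+1}}^2-\gamma\eta_ta_{t+1}^2\le\nm{x_t}^2-\gamma\eta_ta_t^2+\eta_t\bigl(-(1-\gamma)a_t^2-d_t^2+2\xi_t^\top x_t+\tfrac98\eta_t\nm{G_t}^2\bigr).
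\]
Divide by $1-\gamma\eta_t$. The first two terms on the right become $\En_t$. The left side becomes $\nm{x_{t+1}}^2+\gamma\hat\eta_t(\nm{x_{t+1}}^2-a_{t+1}^2)$, which is at least $\En_{t+1}$. The first claim follows from $\nm{G_t}^2\le2d_t^2+2\nm{\xi_t}^2$ and $\frac94\eta_t\le\frac12$.

For the second claim, $2\xi_t^\top x_t-(1-\gamma)a_t^2=2\delta_ta_t-(1-\gamma)a_t^2\le\Delta^2/(1-\gamma)$. Since $\hat\eta_t\le(1-\gamma)/7$, we get $\En_{t+1}\le\En_t+\Delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
We have $x_t=\sum_{j=t_0}^tv_j$, and $v_j$ is $\F_j$-measurable. Put $m_j=\nl{v_j}$. Conditioning on $\F_j$ and using \eqref{eq:mix} and Cauchy--Schwarz gives $|\E\,\xi_t^\top v_j|\le\sqrt8\,\theta^{2(t-j)}m_j\sigma_t$. Summing over $j$ proves the first claim.

For a random vector $y$, let $N(y)^2=\E(\phi_t^\top y)^2+\E[y^\top\Sigma y]$. Then $N$ is a seminorm and $N(y)\le\sqrt2\nl y$. Put $y_j=2x_j-v_j$ and $f_j(s)=(\phi(s)^\top v_j)(\phi(s)^\top y_j)$. Telescoping gives $\sum_jf_j(s)=(\phi(s)^\top x_t)^2$ for every state $s$. Each $f_j$ is $\F_j$-measurable and $|f_j(s)|\le\nm{v_j}\,|\phi(s)^\top y_j|$. So \eqref{eq:mix} and Cauchy--Schwarz give
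\[
\E[x_t^\top\Sigma x_t]-\E a_t^2\le\sqrt8\sum_{j=t_0}^t\theta^{2(t-j)}m_jN(y_j).
\]
Since $y_j=2x_t-v_j-2\sum_{i=j+1}^tv_i$, we have $N(y_j)\le2N(x_t)+\sqrt8\sum_{i=j}^tm_i$. Also $\theta^{t-j}\sum_{i=j}^tm_i\le Z_t$. The right side is therefore at most
\[
2\sqrt8\,Z_tN(x_t)+8Z_t^2\le\tfrac13N(x_t)^2+32Z_t^2 .
\]
Substitute $N(x_t)^2=\E a_t^2+\E[x_t^\top\Sigma x_t]$ and rearrange.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contr}]
Lemma~\ref{lem:dec} gives $(1-\gamma)\E a_t^2\ge\frac7{16\kappa}\E\En_t-24Z_t^2$ and $2\E\,\xi_t^\top x_t\le6\sigma_tZ_t$. We also have
\[
6\eta_t\sigma_tZ_t\le9\tau\eta_t^2\sigma_t^2+Z_t^2/\tau,\qquad 24\eta_tZ_t^2\le Z_t^2/\tau .
\]
Taking expectations in Lemma~\ref{lem:energy} thus yields
\[
\E\En_{t+1}\le\Bigl(1-\frac{7\eta_t}{16\kappa}\Bigr)\E\En_t-\frac{\eta_t}2\E d_t^2+\frac{16}{7\tau}Z_t^2+14\tau\eta_t^2\sigma_t^2 .
\]
Since $Z_{t+1}=\theta Z_t+\nl{v_{t+1}}$, convexity gives
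\[
Z_{t+1}^2\le\theta Z_t^2+4\tau\nl{v_{t+1}}^2\le\Bigl(1-\frac1{4\tau}\Bigr)Z_t^2+8\tau\eta_t^2\bigl(\E d_t^2+\sigma_t^2\bigr).
\]
Let $\Psi_t=\E\En_t+20Z_t^2$, and add $20$ times the second inequality to the first. The coefficient of $\E d_t^2$ is $160\tau\eta_t^2-\eta_t/2\le0$. The coefficient of $Z_t^2$ is at most $20(1-\frac1{8\tau})\le20(1-\frac{\eta_t}{4\kappa})$. Hence
\[
\Psi_{t+1}\le\Bigl(1-\frac{\eta_t}{4\kappa}\Bigr)\Psi_t+174\tau\eta_t^2\sigma_t^2,
\qquad\text{and so}\qquad
\beta_{t+1}\Psi_{t+1}\le\beta_t\Psi_t+C\tau\eta_t^2\beta_t\sigma_t^2 .
\]
Sum from $t_0$, using $\Psi_{t_0}\le22\,\E\nm{x_{t_0}}^2$, the bound on $\sigma_t^2$, and \eqref{eq:geo}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
\emph{Decomposition.} Let $h_t(x)=g_t(w^*+x)+Ax$. This is an affine function of $x$, determined by $(s_t,s_{t+1})$, with stationary mean zero. It is $4$-Lipschitz and $h_t(0)=\xi_t$. Define
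\[
H(s,x)=\sum_{k\ge1}\E[h_k(x)\mid s_1=s],\qquad \zeta_t(x)=h_t(x)+H(s_{t+1},x)-H(s_t,x).
\]
By \eqref{eq:tv}, the functions $H(s,\cdot)$ and $\zeta_t$ are $C\tau$-Lipschitz and have norm at most $C\tau\Delta$ at $0$. The Markov property gives $\E[\zeta_t(x)\mid\F_t]=0$. The sums $\sum_{t\le n}(\xi_t-\zeta_t(0))$ are bounded, so $\Gamma=\E_\mu[\zeta_t(0)\zeta_t(0)^\top]$.

Put $\Pi_t=e^{-u_tA}$ and $Q_t=\eta_t\Pi_{t+1}$, with $Q_{T+1}=0$. All sums below run over $t_0\le t\le T$. Since $x_{t+1}=(I-\eta_tA)x_t+\eta_th_t(x_t)$, summing $\Pi_{t+1}x_{t+1}-\Pi_tx_t$ gives
\[
x_{T+1}=\Pi_{t_0}x_{t_0}+\sum_tQ_t\zeta_t(0)+Y_1+Y_2+Y_3,
\]
where
\begin{gather*}
Y_1=\sum_t\Pi_{t+1}(I-\eta_tA-e^{-\eta_tA})x_t,\qquad Y_2=\sum_tQ_t\bigl(\zeta_t(x_t)-\zeta_t(0)\bigr),\\
Y_3=\sum_tQ_t\bigl(H(s_t,x_t)-H(s_{t+1},x_t)\bigr).
\end{gather*}

\emph{Remainders.} By \eqref{eq:flow}, $\nm{\Pi_t}\le\beta_t^4$, and consecutive $\beta_t$ are within a factor $2$ of each other. Lemma~\ref{lem:contr} gives $\nl{x_t}\le C\sqrt{W/\beta_t}$. Taylor's formula gives $\nm{I-\eta A-e^{-\eta A}}\le2\eta^2$, so $\nl{Y_1}\le CS\sqrt W$. The terms of $Y_2$ are martingale differences, so $\nl{Y_2}^2\le C\tau^2SW$.

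Summation by parts gives
\[
Y_3=Q_{t_0}H(s_{t_0},x_{t_0})+\sum_t(Q_{t+1}-Q_t)H(s_{t+1},x_{t+1})+\sum_tQ_t\bigl(H(s_{t+1},x_{t+1})-H(s_{t+1},x_t)\bigr).
\]
Here $\nm{Q_{t+1}-Q_t}\le C(\eta_t-\eta_{t+1}+\eta_t^2)\beta_t^4$ and $\nm{x_{t+1}-x_t}\le\eta_t(\Delta+2\nm{x_t})$. Moreover,
\[
\sum_t(\eta_t-\eta_{t+1})\beta_t=\eta_{t_0}\beta_{t_0}+\sum_{t>t_0}\eta_t(\beta_t-\beta_{t-1})\le\eta_{t_0}\beta_{t_0}+S,
\]
because $\beta_t-\beta_{t-1}\le\eta_{t-1}\beta_{t-1}$ and $\eta_t\le\eta_{t-1}$. It follows that
\[
\nl{Y_3}\le C\tau(S+\eta_{t_0}\beta_{t_0})(\Delta+\sqrt W).
\]

\emph{Main term.} By orthogonality of martingale differences,
\[
\E\Bigl\lVert M\Pi_{t_0}x_{t_0}+\sum_tMQ_t\zeta_t(0)\Bigr\rVert^2=\E\nm{M\Pi_{t_0}x_{t_0}}^2+\sum_t\E\nm{MQ_t\zeta_t(0)}^2 .
\]
Under a stationary start the last sum equals $V_M$. By \eqref{eq:tv} and \eqref{eq:geo}, any other start changes it by at most
\[
C\tau^2\Delta^2\sum_t\eta_t^2\beta_t^2\theta^{4(t-1)}\le C\tau^3\Delta^2\eta_{t_0}^2\beta_{t_0}^2 .
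\]
The lemma follows from the triangle inequality in $L^2$ and $|\sqrt y-\sqrt z|\le\sqrt{|y-z|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
If no step is at most $1/(320\tau)$, then $U=0$ and Lemma~\ref{lem:energy} gives all three bounds. Otherwise let $t_0$ be the first such step, so that $u_{t_0}=U$. By Lemma~\ref{lem:energy} and \eqref{eq:S},
\[
\beta_{t_0}\E\nm{x_{t_0}}^2\le C\B,\qquad S\le C\varepsilon,\qquad W\le C(\B+\tau\sigma^2\varepsilon).
\]
Since $\beta_{T+1}=1$, Lemma~\ref{lem:contr} proves \eqref{eq:g1}.

If $\tau^2\varepsilon\ge1$, then $\tau\sigma^2\varepsilon\le\tau^3\Delta^2\varepsilon^2$, and \eqref{eq:g1} implies the other two bounds. So assume $\tau^2\varepsilon<1$, which forces $\tau^2\le T$. Then
\[
\tau^2S^2W\le C\tau^2SW\le C(\B+\tau^3\sigma^2\varepsilon^2),\qquad \tau^2S^2\Delta^2\le C\tau^2\Delta^2\varepsilon^2,
\]
and
\[
\tau^2\eta_{t_0}^2\beta_{t_0}^2(\tau\Delta^2+W)\le\beta_{t_0}(\tau\Delta^2+W)\le C\B .
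\]
Thus $\mathrm{err}^2\le C(\B+\tau^3\Delta^2\varepsilon^2)$, and Lemma~\ref{lem:lin} gives
\[
\E\nm{Mx_{T+1}}^2\le C(\B+V_M+\tau^3\Delta^2\varepsilon^2).
\]
It remains to bound $V_M$.

\emph{Proof of \eqref{eq:g2}.} Take $M=I$. Monotonicity of $F$ gives $uF(u/2)\le2\sqrt R$. The bound $F(u)\ge e^{-2u}F(0)$ gives $F(u/2)\le F(0)\le2\sqrt R$. Since $F(u)\le e^{-u/(2\kappa)}F(u/2)$,
\[
\psi(u)F(u)\le4\sqrt R\,(1+u/\kappa)e^{-u/(2\kappa)}\le8\sqrt R .
\]
Using $F(u_{t+1})\le2F(u_t)$, we conclude that
\[
V_I\le\frac{4\Lambda}T\sum_t\eta_t\psi(u_t)F(u_t)^2\le\frac{32\Lambda\sqrt R}T\sum_t\eta_tF(u_t)\le\frac{32\Lambda R}T .
\]

\emph{Proof of \eqref{eq:g3}.} Take $M=((A+A^\top)/2)^{1/2}$. For $0\le v\le1/8$, \eqref{eq:A} gives
\[
\nm{M(e^{-vA}x-x)}\le\sqrt2\,v\nm{Ax}\le2v\nm{Mx}\le\tfrac14\nm{Mx}.
\]
Hence, for $0\le\eta\le1/8$,
\[
\nm x^2-\nm{e^{-\eta A}x}^2=2\int_0^\eta\nm{Me^{-vA}x}^2dv\ge\eta\nm{Mx}^2 .
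\]
Apply this to the columns of $e^{-u_{t+1}A}\Gamma^{1/2}$. Since $\eta_t\le2\Lambda\psi(u)/T$ for $u\in[u_{t+1},u_t]$,
\[
V_M\le\sum_t\eta_t\bigl(F(u_{t+1})^2-F(u_t)^2\bigr)\le\frac{2\Lambda}T\int_0^\infty\psi\cdot(-F^2)'\,du=\frac{2\Lambda}T\Bigl(F(0)^2+\int_0^\infty\psi'F^2du\Bigr).
\]
Finally $\psi'(u)\le2+2u/\kappa$ and $F(u)^2\le e^{-2u/\kappa}\tr\Gamma$, so $V_M\le5\Lambda\kappa\tr\Gamma/T$.
\end{proof}

\section{Proofs for the price of being parameter-free}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The instance is fixed and $T\to\infty$. Implied constants may depend on the instance.

\emph{Lower bounds.} We may assume $\Gamma\ne0$. Fix $\bar u>0$, and put $\epsilon_T=\eta_{t_T}$ and $q_t=\sum_{i\ge t}\eta_i^2$. For large $T$, the indices $t\ge t_T$ with $\bar u\le u_t\le\bar u+1$ form an interval $\mathcal I$. Its total step-size is at least $1-\epsilon_T$, and $q_t\le\epsilon_T(\bar u+1)$ on $\mathcal I$.

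We claim that some $t_0\in\mathcal I$ has $\eta_{t_0}^2\le\epsilon_T^{1/2}q_{t_0}$. If not, then throughout $\mathcal I$,
\[
\eta_t\le\epsilon_T^{-1/4}\eta_t^2/\sqrt{q_t}\le2\epsilon_T^{-1/4}\bigl(\sqrt{q_t}-\sqrt{q_{t+1}}\bigr).
\]
The total step-size of $\mathcal I$ would be at most $2\epsilon_T^{1/4}\sqrt{\bar u+1}\to0$, a contradiction.

This $t_0$ satisfies \eqref{eq:small} for large $T$. Let $X=\E\nm{x_{t_0}}^2+q_{t_0}$. Then $S\le q_{t_0}\to0$, $\eta_{t_0}=o(\sqrt{q_{t_0}})$ and $W=O(X)$. Hence $\mathrm{err}=o(\sqrt X)$. By \eqref{eq:flow},
\[
\E\nm{e^{-u_{t_0}A}x_{t_0}}^2+V_I\ge e^{-4(\bar u+1)}\min\{1,\tr\Gamma\}\,X .
\]
Lemma~\ref{lem:lin} therefore gives $\E\nm{x_{T+1}}^2\ge(1-o(1))V_I$. By Cauchy--Schwarz and monotonicity of $F$,
\[
TV_I\ge\Bigl(\sum_{t\ge t_0}\eta_tF(u_{t+1})\Bigr)^2\ge\Bigl(\int_0^{\bar u}F\Bigr)^2 .
\]
Letting $\bar u\to\infty$ proves the first claim.

The exponential schedule is annealed, with $t_T=\lceil T/2\rceil$. It satisfies $\eta_t\ge(1-\alpha)u_t$, where $\alpha=T^{-1/T}$. So $V_I\ge(1-\alpha)\int_0^{\bar u}uF(u)^2du$. The last claim follows because $1-\alpha\sim\ln T/T$.

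\emph{A tuned family.} Fix $\nu>0$. Let $f(u)=F(u)+\nu(1+u)^{-2}$ and $K=\sqrt R+2\nu$. Going backwards from $t=T$, define
\[
\eta_t=\min\Bigl\{T^{-1/2},\ \frac K{Tf(u_{t+1})}\Bigr\}.
\]
The steps are nonincreasing in $t$, because $f$ is nonincreasing. Since $f(u+v)\ge e^{-2v}f(u)$,
\[
\sum_t\eta_tf(u_{t+1})\le e^{2/\sqrt T}\int_0^\infty f=e^{2/\sqrt T}(\sqrt R+\nu).
\]
Each step smaller than $T^{-1/2}$ contributes $K/T$ to this sum. For large $T$, a fixed positive fraction of the steps must therefore equal $T^{-1/2}$. So $u_1=\Omega(\sqrt T)$ and the family is annealed.

Also $T\eta_t\le K(1+u_t)^2/\nu$, so $\Lambda=O(1)$. Taking $t_0=1$ and using \eqref{eq:S}, we see that $S$, $W$ and $\mathrm{err}$ are all $O(1/T)$, and $\nm{e^{-u_1A}x_1}^2=o(1/T)$. Finally $TV_I\le K\sum_t\eta_tf(u_{t+1})$. Lemma~\ref{lem:lin} gives
\[
\limsup_TT\,\E\nm{x_{T+1}}^2\le(\sqrt R+2\nu)(\sqrt R+\nu),
\]
and $\nu$ is arbitrary.
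\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
\emph{Sufficiency.} Let $q_k$ be proportional to $1/L(2^{k-1})$, with $\sum_{k\ge1}q_k=1$. Define
\[
p_k=\frac1{k(k+1)}\sum_{i=1}^kiq_i .
\]
Exchanging the order of summation gives $\sum_kp_k=1$, and $k^2p_k$ is nondecreasing. The number $2p_k$ is a running weighted mean of the nonincreasing sequence $q$. Hence $p_k$ is nonincreasing and $p_k\ge q_k/2$. Thus $\ell(\kappa)=O(L(\kappa))$, and Theorem~\ref{thm:main} shows that these weights have price $L$.

\emph{The hard instances.} Let $\omega\le1/2$. The states $s_t=(z_t,y_t)$ are independent and uniform on $\{-1,1\}\times\{0,1\}$. Take
\[
\phi(z,y)=(\sqrt\omega,\ z\sqrt{1-\omega})^\top,\qquad r(z,y)=y,\qquad w_1=0 .
\]
With $v=(1,0)^\top$, direct computation gives
\[
\Sigma=\operatorname{diag}(\omega,1-\omega),\quad A=\operatorname{diag}(1/\kappa,1-\omega),\quad w^*=\tfrac12\kappa\sqrt\omega\,v,\quad \delta_t=y_t-\tfrac12,\quad \Gamma=\Sigma/4 .
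\]
In particular, $\sqrt R\le\frac12\bigl(\kappa\sqrt\omega+(1-\omega)^{-1/2}\bigr)\le\kappa\sqrt\omega$.

Let $A_t=\phi_t(\phi_t-\gamma\phi_{t+1})^\top$ and $M_t=(I-\eta_TA_T)\cdots(I-\eta_tA_t)$, with $M_{T+1}=I$. Then
\[
x_{T+1}=-M_1w^*+\sum_t\eta_t\delta_tM_{t+1}\phi_t .
\]
Given all the $z_t$, the $\delta_t$ are independent and centered. Hence
\[
\E\nm{x_{T+1}}^2=\E\nm{M_1w^*}^2+\tfrac14\sum_t\eta_t^2\,\E\nm{M_{t+1}\phi_t}^2 .
\]
We have $A_tv=(1-\gamma)\sqrt\omega\,\phi_t$. The vector $\phi_t$ has mean $\sqrt\omega\,v$ and is independent of $M_{t+1}$. By backward induction,
\[
\E M_tv=\pi_tv,\qquad \E M_{t+1}\phi_t=\sqrt\omega\,\pi_{t+1}v,\qquad\text{where }\pi_t=\prod_{j=t}^T\Bigl(1-\frac{\eta_j}\kappa\Bigr).
\]
Jensen's inequality now gives, for any real step-sizes,
\begin{equation}\label{eq:hard}
\E\nm{x_{T+1}}^2\ge\frac R4\Bigl(\pi_1^2+\frac1{\kappa^2}\sum_t\eta_t^2\pi_{t+1}^2\Bigr).
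\end{equation}

\emph{Necessity.} Suppose a family has price $L$. For $i\ge1$ consider the instance with $\omega=2^{-i}$, so that $\kappa_i=2^i/(1-\gamma)$, and put $L_i=C_0L(\kappa_i)$. For fixed $i$ and large $T$, the bracket in \eqref{eq:hard} is at most $5L_i/T$. In particular $\pi_1\to0$, so there is a last time $t_i\le T$ with $\pi_{t_i}<1/2$. For $t\ge t_i$ we have $\pi_{t+1}\ge1/2$, and therefore
\begin{equation}\label{eq:window}
\sum_{t\ge t_i}\eta_t^2\le\frac{20\kappa_i^2L_i}T .
\end{equation}
It follows that $\ln\pi_t=-u_t/\kappa_i+o(1)$ uniformly for $t\ge t_i$, and that $\pi_{t_i}\to1/2$. Hence
\[
u_{t_i}\to\kappa_i\ln2,\qquad \max_{t\ge t_i}u_t\le\kappa_i\ln2+o(1).
\]
Since $\kappa_{i+1}=2\kappa_i$, we get $t_{i+1}<t_i$ for large $T$, and the steps in $[t_{i+1},t_i)$ sum to $\kappa_i\ln2+o(1)$. Cauchy--Schwarz and \eqref{eq:window} for $i+1$ give
\begin{equation}\label{eq:len}
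\frac{t_i-t_{i+1}}T\ge\frac{\ln^22}{80L_{i+1}}-o(1).
\end{equation}
The windows are disjoint. Summing over finitely many $i$ and letting $T\to\infty$ yields $\sum_{i\ge2}1/L_i\le80/\ln^22$. As $L$ is nondecreasing and $\kappa_i/2^i$ is constant, \eqref{eq:kraft} follows.

\emph{Unknown horizon.} Suppose in addition that $\eta_t$ does not depend on $T$. By \eqref{eq:len}, the window $[t_2,T]$ has length at least $c'T$ for some $c'\in(0,1)$. By \eqref{eq:window} and Cauchy--Schwarz, $\sum_{(1-c')T<t\le T}|\eta_t|=O(1)$. So the steps are bounded, and $\sum_{t\le T}|\eta_t|\le C'\ln T$ for some $C'$ and all large $T$. For $i$ large enough,
\[
\pi_1\ge\exp(-2C'\ln T/\kappa_i)\ge T^{-1/4}.
\]
This contradicts $\pi_1^2=O(1/T)$.
\end{proof}

\section{Helper lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
The conditions on the weights give $p_k\ge p_K/b^2$ whenever $b,K\ge1$ are integers and $k\le bK$. In particular, $p_k\ge p_1/k^2$.

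\emph{The bound on $\Lambda$.} Let $t$ lie in stage $j$, and put $k=J+1-j$. Then $\eta_02^{k-1}\le T\eta_t<\eta_02^k$. If $k=1$, then $T\eta_t\le1$. If $k\ge2$, the next stage has at least $Tp_k/4$ steps of size $\eta_t/2$. So $u_t\ge T\eta_tp_k/8$, and
\[
\frac{T\eta_t}{\psi(u_t)}\le\frac8{p_k(1+u_t/\kappa)} .
\]
Let $K=1+\lfloor\log_2\kappa\rfloor$. For $k\le4K$, the right side is at most $128/p_K=128\ell(\kappa)$. For $k>4K$, use $\eta_0\ge1/(8\kappa)$ and $\kappa<2^K$ to get
\[
u_t/\kappa\ge2^{k-2K-7}p_k\ge2^{k/2-7}p_k .
\]
The right side is then at most $2^{10}k^42^{-k/2}/p_1^2\le C$. Since $\ell\ge1$, we obtain $\Lambda\le C\ell(\kappa)$.

\emph{The bound on $U$.} Put $\bar\eta=\min\{\eta_0,1/(320\tau)\}$, so that $\bar\eta\ge c/\bar\tau$. Let $j\ge1$ be least with $\eta_02^{-j}\le1/(320\tau)$. Then $\eta_02^{-j}\ge\bar\eta/2$, and
\[
j\le7+\log_2\tau\le8(1+\lfloor\log_2\tau\rfloor).
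\]
Hence $p_j\ge1/(64\ell(\tau))$. If $j\le J$, stage $j$ alone gives $U\ge Tp_j\bar\eta/8\ge cT/(\bar\tau\ell(\tau))$. If $j>J$, then $T<2^j\le128\tau$, and the claimed lower bound is nonpositive for $c\le1/128$.

\emph{The exponential schedule.} With $\alpha=T^{-1/T}$, we have $1/2\le\alpha<1$, $1-\alpha\le\ln T/T$, and
\[
\eta_t=(1-\alpha)u_t+\alpha\eta_0/T .
\]
So $T\eta_t\le(1+u_t)\ln T$, which gives $\Lambda\le\ln T$. If some step is at most $1/(320\tau)$, the first such step is at least $\bar\eta/2$. The displayed identity at that step gives $U\ge(\bar\eta T/2-1)/\ln T$. If there is no such step, then $\bar\eta T<1$ and the same bound is trivial.
\end{proof}

\end{document}
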